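# Generalization in offline RL: The exact price of pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

Weltevrede, Spaan and Böhmer (2026) state that an infinitely wide network, distilled from symmetric pessimistic Q-values, acts optimally in unseen contexts once the action margin exceeds a threshold that is independent of the level of pessimism $\eta$. We determine the smallest valid threshold. For every compact symmetry group and every finite training subgroup, it equals $\nu\eta+O(1)$ with an explicit slope $\nu$. The slope can be positive under their hypotheses, so their theorem needs a correction, but for smooth networks it is at most quadratic in the discrepancy between group and subgroup. For ReLU networks of any depth trained on $N$ rotations, we remove the symmetry assumption altogether: a margin of order $\eta/N^2+\sqrt{\log N/N^3}$ suffices for all targets. Both terms are sharp, and we find their leading constants with and without symmetry. Capping the targets restores a threshold that is independent of $\eta$.

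## 1 Introduction

An offline reinforcement learning (RL) agent must learn to act from a fixed set of logged transitions. Since it cannot try the actions that the data omits, it is usually trained to underestimate their values (Kumar et al., 2020). This pessimism has been suspected of harming generalization, which has motivated methods that keep it mild (Lyu et al., 2022). Offline agents are also known to transfer poorly to new environments (Mediratta et al., 2024).

Weltevrede, Spaan and Böhmer (2026), henceforth WSB, study this question when the optimal values are invariant under a group $G$ and the training contexts cover only a finite subgroup $B$. Their main theorem concerns $B$-invariant pessimistic targets that favor an optimal action by a margin $\delta$. It states that a wide network fitted to such targets is optimal at test time, with probability $1-\epsilon$, whenever $\delta\ge C_\Theta(\epsilon)$. The threshold $C_\Theta(\epsilon)$ does not depend on the level of pessimism $\eta$.

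In this paper, we replace that sufficient condition by matching necessary and sufficient ones. We prove that the critical margin is $\nu\eta+O(1)$ and give a formula for $\nu$ (Theorem 1). For smooth networks we give an explicit guarantee that holds at all test states simultaneously, with a slope quadratic in the discrepancy $\kappa$ between $B$ and $G$ (Theorem 2). The invariance bounds used in earlier work are linear in $\kappa$. The slope cannot be removed: we give a two-step problem in which the theorem of WSB fails as stated (Theorem 3).

We then turn to ReLU networks, which WSB use in their experiments but which their smoothness assumption excludes. For rotational symmetry, we prove a guarantee that requires neither symmetric targets nor a subgroup of training contexts (Theorem 4). We also compute the critical margin to leading order (Theorem 5). For these networks, symmetric pessimism improves at most the constant in the worst-case rate. For a smooth network it can decide between success and failure (Proposition 1).

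## 2 Background

We consider a discounted contextual MDP (CMDP; Hallak et al., 2015) with states in $\mathbb R^d$ and a finite action set $A$, where $|A|\ge2$. In zero-shot policy transfer (ZSPT; Kirk et al., 2023), the agent trains in one set of contexts and is evaluated in another. We write $Q^*$ for the optimal Q-function and $A_{opt}(s)$ for the set of maximizers of $Q^*(s,\cdot)$.

**Pessimism.** A *target* is a function $\hat Q:D\times A\to\mathbb R$ on a finite set $D$ of training states. It is pessimistic of *level* $\eta$ if $Q^*-\eta\le\hat Q\le Q^*$. It has *spread* $H$ if $|\hat Q(s,a)-\hat Q(s,a')|\le H$ for all $s,a,a'$. Put
$$\Delta=\max_{s\in D}\max_{a,a'}\big(Q^*(s,a)-Q^*(s,a')\big).$$
A target of level $\eta$ has spread $\eta+\Delta$.

**Infinitely wide networks.** Let $\Theta$ be the scalar neural tangent kernel (NTK) of a network with a linear output layer. For $y:D\to\mathbb R$, let $\mathcal Iy(x)=\Theta(x,D)\Theta(D,D)^{-1}y$ be the kernel interpolant. At infinite width, training to convergence on the squared loss gives (Jacot et al., 2018; Lee et al., 2019)
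$$q(\cdot,a)=\mathcal I\hat Q(\cdot,a)+\xi_a,\qquad \xi_a=f_a-\mathcal If_a. \tag{1}$$
The initial outputs $f_a$ are independent centered Gaussian processes with a common covariance $\mathcal K$. The noise $\xi_a$ does not depend on the target.

Like WSB, we work in the model (1). We assume that $\Theta$ is continuous and strictly positive definite, and that the $f_a$ have continuous paths. We call the network *smooth* if $\Theta-\mathcal K$ is positive semidefinite and, on the states of interest,
$$\Theta(x,x)+\Theta(x',x')-2\Theta(x,x')\le\Lambda^2|x-x'|^2. \tag{2}$$
The first condition holds in the NTK parametrization, where $\mathcal K$ is the contribution of the last layer to $\Theta$. The second is the kernel form of WSB's assumption that the parameter gradient is Lipschitz in the input.

### 2.1 Generalization-through-invariance

The following setting is due to Weltevrede et al. (2025). We use the version of WSB.

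**Definition 1 (GTI-ZSPT).** A compact group $G$ acts on $\mathbb R^d$ through a continuous orthogonal representation $\psi$, and $B\le G$ is finite. The states $s_1,\dots,s_m$ lie in distinct $B$-orbits. Put
$$M_i=\psi(G)s_i,\qquad D_i=\psi(B)s_i.$$
Optimal behavior visits $D=\bigcup_iD_i$ in the training contexts and $M=\bigcup_iM_i$ over all contexts. The vector $Q^*(s,\cdot)$ is constant on each $M_i$.

We abbreviate $\psi(g)s$ to $gs$. We assume that $\Theta$ and $\mathcal K$ are unchanged when the same $g\in G$ is applied to both arguments, as is the case for fully connected networks. The discrepancy of Gerken and Kessel (2024) is
$$\kappa=\max_{g\in G}\min_{b\in B}\|\psi(g)-\psi(b)\|_{op}.$$

**Example.** In the Rotational Reacher of Weltevrede et al. (2025), $G=SO(2)$ and $B=C_N$ is the group of $N$ equally spaced rotations. The $s_i$ form an optimal trajectory in one context, and each $M_i$ is a closed curve.

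## 3 Theoretical analysis of the price of pessimism

We first define the quantity to be computed.

**Definition 2 (Critical margin).** A target is *symmetric* if $\hat Q(s,\cdot)$ is constant on each $D_i$. It has *margin* $\delta$ if for every $i$ there is $a_i\in A_{opt}(s_i)$ with
$$\hat Q(s,a_i)-\hat Q(s,a)\ge\delta\qquad\text{for all }s\in D_i,\ a\notin A_{opt}(s_i).$$
Distillation *succeeds* if, at every $x\in M$, every maximizer of $q(x,\cdot)$ is an optimal action.

The *critical margin* $\delta^{sym}(\eta,\epsilon)$ is the infimum of all $\delta>0$ such that every symmetric target of level $\eta$ and margin $\delta$ succeeds with probability at least $1-\epsilon$. We define $\delta^{all}(\eta,\epsilon)$ in the same way, without requiring symmetry.

For symmetric targets, or when optimal actions are unique, this margin is the quantity $\delta_Q$ of WSB. Success implies optimal return in every test context. Conversely, a strict preference for a suboptimal action persists on an open set. It therefore costs return whenever optimal actions are unique and the optimal test distribution has full support on $M$.

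### 3.1 The exact cost of symmetric pessimism

Suppose that each $s_j$ has a unique optimal action $a_j$. For an index $i$ and an action $a\ne a_i$, put
$$J_j^{ia}=\begin{cases}[0,1]&\text{if }a_j=a_i,\\ [-1,0]&\text{if }a_j=a,\\ [-1,1]&\text{otherwise,}\end{cases}\qquad\qquad [t]_j^{ia}=\max_{z\in J_j^{ia}}tz.$$
The interval $J_j^{ia}$ records the signs that $\hat Q(\cdot,a_i)-\hat Q(\cdot,a)$ can take on $D_j$. Let $w_j=\mathcal I\mathbf 1_{D_j}$ be the weight that the network gives to $D_j$, and define
$$W^\pm_{ia}(x)=\sum_{j=1}^m[\pm w_j(x)]_j^{ia},\qquad \nu=\max_{i,\ a\ne a_i}\ \sup_{x\in M_i}\ \min\Big\{1,\frac{W^-_{ia}(x)}{W^+_{ia}(x)}\Big\}.$$
The minimum is read as $1$ when $W^+_{ia}(x)=0$.

**Theorem 1.** *Consider the GTI-ZSPT with unique optimal actions, and let $0<\epsilon<1/2$. There is a finite $C(\epsilon)$, independent of $\eta$, such that for all $\eta>\Delta$,*
$$\nu(\eta-\Delta)\le\delta^{sym}(\eta,\epsilon)\le\nu(\eta+\Delta)+C(\epsilon).$$
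*In particular, the critical margin is bounded in $\eta$ if and only if $\nu=0$.*

*Proof outline.* The mean prediction is linear in the target, and the admissible action gaps fill a box. We minimize over that box. The proof is in Appendix B.1.

The theorem also determines $\delta^{all}$: apply it with the trivial subgroup, listing all of $D$ as the $s_i$.

The next result shows that the slope is small when $B$ approximates $G$ well. Let $\Theta^B(x,x')$ and $\Theta^G(x,x')$ be the averages of $\Theta(x,gx')$ over $g\in B$ and over $g\in G$. Let $\lambda_B$ and $\lambda_G$ be the smallest eigenvalues of their Gram matrices on $s_1,\dots,s_m$, and put
$$e_B=\max_{x\in M}\big(\Theta^B(x,x)-\Theta^G(x,x)\big).$$

**Theorem 2.** *In the GTI-ZSPT, $\lambda_B>0$ and $\lambda_B\ge\lambda_G$. With unique optimal actions, $\nu\le2me_B/\lambda_B$.*

*If the network is smooth and $\omega=\Lambda\kappa\max_i|s_i|$, then $e_B\le\omega^2$. Moreover, whether or not optimal actions are unique, every symmetric target with spread $H$ and margin*
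$$\delta>\frac{2m\omega^2}{\lambda_B}H+2\omega\Big(\sqrt d+\sqrt{2\log(2|A||D|/\epsilon)}\Big) \tag{3}$$
*succeeds with probability at least $1-\epsilon$.*

*Proof outline.* The kernel $\Theta^B-\Theta^G$ is an inner product of two quadrature errors, each of size at most $\omega$. The noise vanishes on $D$ and is controlled nearby by Gaussian comparison. The proof is in Appendix B.2.

Whenever $\lambda_G>0$, the constant multiplying $\kappa^2$ is uniform in $B$.

### 3.2 The consequences of unbounded pessimism

A vanishing slope requires a coincidence in the geometry of the data.

**Theorem 3.**

*(a) Let $G=SO(2)$, let $\Theta$ be continuously differentiable, and let optimal actions be unique. If $\nu=0$, then*
$$\tfrac{d}{d\theta}\,\Theta^B(\psi(\theta)s_i,s_j)\big|_{\theta=0}=0\qquad\text{for all }i,j.$$

*(b) There are a smooth network, a two-step GTI-ZSPT with $C_4\le SO(2)$, and a constant $c>0$ with the following property. For every $\delta>0$ and $\eta\ge\delta$, there is a symmetric target of margin $\delta$ and level $\eta$ such that, for fixed $\delta$, the test optimality gap is at least $c$ with probability tending to one as $\eta\to\infty$.*

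*Proof outline.* The weight $w_j$ vanishes at $s_i$ for $i\neq j$. Unless its derivative also vanishes there, it changes sign. The proof is in Appendix B.3.

Part (b) contradicts Theorem 1 of WSB. The last step of their proof bounds $\|\hat Q(s,\cdot)\|_\infty$ by $\|Q^*(s,\cdot)\|_\infty$, which does not follow from $\hat Q\le Q^*$ when $\hat Q$ is very negative.

Their experiments are consistent with our results. Their symmetric targets subtract the same $\eta$ from every suboptimal action, so the margin grows together with the pessimism. Such targets satisfy (3) for all large $\eta$ as soon as $2m\omega^2<\lambda_B$. The harmful targets are those that are very pessimistic in some places while keeping a small margin in others.

### 3.3 Removing the symmetry assumption for ReLU networks

Let $G=SO(2)$, and assume that the map $(i,\theta)\mapsto\psi(\theta)s_i$ is injective for $\theta\in[0,2\pi)$. Thus $M$ consists of $m$ disjoint closed curves. Let the network be fully connected, with $L\ge1$ hidden ReLU layers and bias scale $\beta>0$ (Appendix A.2). We call this the *ReLU setting*.

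For the next theorem only, $D_i$ may be any finite nonempty subset of $M_i$. Let $h$ be the largest angle between neighboring training states on a curve.

**Theorem 4.** *In the ReLU setting, there are $C,h_0>0$, depending only on $L$, $\beta$, $\psi$ and $s_1,\dots,s_m$, with the following property. If $h\le h_0$, then every target, symmetric or not, with spread $H$ and margin*
$$\delta>C\Big(Hh^2+\sqrt{h^3\log\big(|A|/(h\epsilon)\big)}\Big)$$
*succeeds with probability at least $1-\epsilon$.*

*Proof outline.* Between training states, every NTK interpolant solves the same second-order equation. This keeps it within $O(Hh^2)$ of piecewise linear interpolation, which preserves the margin. The proof is in Appendix B.5.

The theorem covers randomly sampled training contexts. For $N\ge2$ independent uniform angles, a union bound over the gaps gives $h\le2\pi\log(N/\epsilon)/(N-1)$ with probability at least $1-\epsilon$.

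For $B=C_N$ we can identify the constants. Put $\rho_i=|\psi'(0)s_i|$ and $v_{i,l}=|s_i|^2+(l+1)\beta^2$, and define
$$c_i=\frac{\rho_i}{\pi}\sum_{l=0}^{L-1}\frac{v_{i,0}+\dots+v_{i,l}}{\sqrt{v_{i,l}}},\qquad \tau_i=\frac{\rho_i^3}{3\pi}\sum_{l=0}^{L-1}\frac1{\sqrt{v_{i,l}}}.$$
Let $K(\theta)$ be the $m\times m$ matrix with entries $\Theta(\psi(\theta)s_i,s_j)$, and write $\hat F(k)=\frac1{2\pi}\int_0^{2\pi}F(\theta)e^{-\mathrm ik\theta}d\theta$. Lemma 4 shows that there are a real diagonal matrix $R$ and a continuous real matrix function $r$ such that
$$\tfrac1\pi\operatorname{diag}(c_i)\,\hat K(k)^{-1}=k^2\mathbb I+R+\hat r(k)\qquad(k\in\mathbb Z). \tag{4}$$
With $P=\hat K(0)^{-1}$, define
$$\mu_i^{sym}=\frac{c_i}{8\pi}\max_{a\ne a_i}\sum_{j\ne i}[P_{ij}]_j^{ia},\qquad \mu_i^{all}=\frac1{16\pi}\max_{a\ne a_i}\sum_{j=1}^m\int_0^{2\pi}[r_{ij}(\theta)]_j^{ia}\,d\theta.$$
None of these numbers depends on $N$ or $\eta$.

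**Theorem 5.** *Consider the ReLU setting with unique optimal actions, $B=C_N$ and $h=2\pi/N$. Fix $\epsilon\in(0,1)$ and put $\Gamma=\eta h^2+\sqrt{h^3\log N}$. For $\bullet\in\{sym,all\}$,*
$$\delta^\bullet(\eta,\epsilon)=\max_i\Big(\mu_i^\bullet\,\eta h^2+\sqrt{\tau_ih^3\log N}\Big)+o(\Gamma)$$
*as $N\to\infty$, uniformly over $\eta\ge2\Delta$.*

*Suppose also that two curves with different optimal actions have centers $\bar s_i=\int_Ggs_i\,dg$ and $\bar s_j$ satisfying $\bar s_i\cdot\bar s_j\ge0$. Then $\max_i\mu_i^{sym}>0$, and*
$$\delta^{sym}(\eta,\epsilon)\asymp\delta^{all}(\eta,\epsilon)\asymp\frac\eta{N^2}+\sqrt{\frac{\log N}{N^3}}.$$

*Proof outline.* The interpolation error and the noise are both largest near the midpoints between training states. We construct a target that is nearly worst at $N/\log N$ midpoints at once, so the two effects add. The proof is in Appendix B.6.

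If the state is a list of planar vectors that rotate together, all centers are zero. The extra condition then says only that the optimal policy is not constant. In every such problem, a fixed margin $\delta$ tolerates pessimism of order $N^2\delta$ and no more, with or without symmetry.

The symmetry assumption cannot be removed for all architectures.

**Proposition 1.** *There are a one-step problem and a smooth network such that the following holds as $N\to\infty$ through multiples of four. All symmetric targets of level $5$ and margin $1$ succeed with probability tending to one. Some non-symmetric target of level $5$ and margin $1$ fails with probability tending to one.*

The proof is in Appendix B.7. By Theorem 4, a ReLU network succeeds on the same non-symmetric target with probability tending to one.

### 3.4 Restoring a threshold that is independent of pessimism

Theorems 2 and 4 involve the level of pessimism only through the spread, which can be reduced before distillation. Given a target with margin $\delta$ and a cap $H\ge\delta$, define
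$$\tilde Q(s,a)=\max\Big\{\hat Q(s,a),\ \max_{a'}\hat Q(s,a')-H\Big\}.$$

**Corollary 1.** *In the setting of Theorem 4 with unique optimal actions, let $h\le h_0$ and $\delta\le H\le\delta/(2Ch^2)$. If*
$$\delta>2C\sqrt{h^3\log(|A|/(h\epsilon))},$$
*then distilling $\tilde Q$ succeeds with probability at least $1-\epsilon$. This holds for every $\hat Q$ of margin $\delta$, symmetric or not, at every level of pessimism.*

*Proof.* The capped target has margin $\delta$ and spread $H$, and $CHh^2\le\delta/2$. Apply Theorem 4. ∎

The same argument applies to symmetric targets and smooth networks, using (3) and a cap with $\delta\le H\le\lambda_B\delta/(4m\omega^2)$.

## 4 Related works

**Generalization in offline RL** across contexts has been studied empirically by Mediratta et al. (2024), and theoretically by Wang et al. (2025) for a different model of contexts. Weltevrede et al. (2025) introduced the GTI-ZSPT and bounded the suboptimality of distilled policies. WSB is the closest work. We take from it the problem, the margin condition, and the split of the prediction into an ensemble mean and Gaussian noise. The pattern of penalties in Proposition 1 also comes from their non-symmetric example.

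**Learning invariance from augmented data** is equivalent, for kernel methods, to using an averaged kernel (Li et al., 2019; Mei et al., 2021). We use this fact in Lemma 2. Gerken and Kessel (2024) bound the invariance error of an infinite ensemble by $\kappa$ times a constant that depends on the augmented dataset, and WSB extend that bound to vector outputs. Klintebäck et al. (2026) show that augmentation by a quadrature rule makes polynomial least squares exactly invariant. Tahmasebi et al. (2026) obtain optimal $L^2$ rates for projection estimators under random partial augmentation. Our question is different: it concerns the greedy action at every state, for the worst pessimistic target.

**Interpolation with ReLU kernels** is shaped by the Laplace-type singularity of the NTK (Geifman et al., 2020; Chen and Xu, 2021; Bietti and Bach, 2021). Lai et al. (2023) show that a wide two-layer network fitted to equally spaced points on an interval is close to the linear interpolant. Lemma 5 establishes this behavior for any depth, several curves and arbitrary nodes, and identifies the leading correction. The uniform error of linear interpolation of Gaussian processes was studied by Hüsler et al. (2003). Lemma 6 is an estimate of that type, which we prove directly.

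## 5 Conclusion & limitations

We determined how much action margin is needed to pay for a given amount of pessimism in the GTI-ZSPT. The price is linear, with an explicit slope that decreases as the training contexts cover the group more finely. Symmetric targets do not in general make it zero. For ReLU networks under rotations, non-symmetric targets obey the same worst-case rate, and capping removes the dependence on pessimism.

Like the theory of WSB, our results concern distillation at infinite width and training to convergence. They do not describe the targets produced by a particular offline algorithm, and we report no experiments. The constants depend on the geometry of the orbits and may be large when orbits are close. Theorems 1 and 2 hold for all compact groups, but some groups, such as $SO(3)$, do not have arbitrarily fine finite subgroups. Theorems 4 and 5 use that the orbits are curves, and we leave higher-dimensional orbits open.

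# Supplementary Materials

## A Extended background

### A.1 Gaussian processes

We use two standard facts about centered Gaussian processes $X,Y$ with continuous paths on a compact metric space.

**Concentration** (Boucheron et al., 2013, Theorem 5.8). Suppose that $\operatorname{Var}X(x)\le\sigma^2$ for all $x$, and let $t>0$. Then each of the two events $\pm(\sup X-\mathbb E\sup X)>t$ has probability at most $e^{-t^2/(2\sigma^2)}$. Doubling the index set gives the same statement for $\sup|X|$.

**Sudakov–Fernique** (Adler and Taylor, 2007, Theorem 2.2.3). If $\mathbb E(X(x)-X(x'))^2\le\mathbb E(Y(x)-Y(x'))^2$ for all $x,x'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

### A.2 ReLU networks in the infinite width limit

The kernels are given by the following recursion (Cho and Saul, 2009; Jacot et al., 2018). Start from $\Sigma^0(x,x')=\Theta^0(x,x')=x\cdot x'+\beta^2$. Let $U$ be a centered Gaussian process with covariance $\Sigma^l$. Put $v_l(x)=\Sigma^l(x,x)$, and let $\alpha_l\in[0,\pi]$ be the arccosine of the correlation of $U(x)$ and $U(x')$. Then
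$$\begin{aligned}\Sigma^{l+1}(x,x')&=2\,\mathbb E[U(x)_+U(x')_+]+\beta^2=\frac{\sqrt{v_l(x)v_l(x')}}\pi\big(\sin\alpha_l+(\pi-\alpha_l)\cos\alpha_l\big)+\beta^2,\\ \Theta^{l+1}&=\Sigma^{l+1}+(1-\alpha_l/\pi)\,\Theta^l.\end{aligned} \tag{5}$$
The network has $\Theta=\Theta^L$ and $\mathcal K=\Sigma^L$. Note that $v_l(x)=|x|^2+(l+1)\beta^2$.

## B Proofs

Given $i$ and $a\notin A_{opt}(s_i)$, the *gap* of a target is the function $y=\hat Q(\cdot,a_i)-\hat Q(\cdot,a)$ on all of $D$. By (1),
$$q(x,a_i)-q(x,a)=\mathcal Iy(x)+\xi_{a_i}(x)-\xi_a(x). \tag{6}$$
Distillation succeeds if (6) is positive for all such $i,a$ and all $x\in M_i$. With unique optimal actions, this condition is also necessary. When $i$ and $a$ are fixed, we drop them from $J_j^{ia}$, $[\cdot]_j^{ia}$ and $W_{ia}^\pm$.

### B.1 Proof of Theorem 1

Put $\chi_j=1$ if $a_j=a_i$, $\chi_j=-1$ if $a_j=a$, and $\chi_j=0$ otherwise.

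**Lemma 1.** *Let optimal actions be unique and let $0<\delta\le H$. The gap of a target with margin $\delta$ and spread $H$ satisfies*
$$y(s)\in\delta\chi_j+(H-\delta)J_j\subseteq HJ_j\qquad(s\in D_j).$$
*Conversely, every $y$ with $y(s)\in\delta\chi_j+(H-\delta)J_j$ on each $D_j$ is the gap of a target with margin $\delta$ and level $H+\Delta$. This target can be chosen symmetric if $y$ is constant on each $D_j$.*

*Proof.* For $s\in D_j$, put $p(s,a')=\hat Q(s,a_j)-\hat Q(s,a')$. The margin and spread conditions say exactly that $p(s,a')\in[\delta,H]$ for $a'\ne a_j$. Hence $y(s)=p(s,a)-p(s,a_i)$ ranges over $[\delta,H]$, $[-H,-\delta]$ or $[-(H-\delta),H-\delta]$ in the three cases.

Conversely, choose such a $p$, with $p(s,a_j)=0$, that produces $y$. If $y$ is constant on $D_j$, make the same choice throughout $D_j$. Set
$$\hat Q(s,a')=Q^*(s,a_j)-\Delta-p(s,a').$$
Since $0\le Q^*(s,a_j)-Q^*(s,a')\le\Delta$, we have $0\le Q^*-\hat Q\le H+\Delta$. ∎

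For a symmetric target, $\mathcal Iy=\sum_jy(s_j)w_j$. In each of the three cases, $\chi_jt+[-t]_j=[t]_j$. The minimum of $\mathcal Iy(x)$ over the symmetric gaps in Lemma 1 is therefore
$$\sum_j\Big(\delta\chi_jw_j(x)-(H-\delta)[-w_j(x)]_j\Big)=\delta W^+(x)-HW^-(x). \tag{7}$$

*Lower bound.* Let $H=\eta-\Delta$ and $0<\delta<\nu H$. By the definition of $\nu$, expression (7) is nonpositive for some $i$, $a$ and $x\in M_i$. Lemma 1 gives a symmetric target of level $\eta$ and margin $\delta$ that attains it. The noise in (6) is centered Gaussian, so distillation fails with probability at least $1/2>\epsilon$.

*Upper bound.* No target of level $\eta$ has margin above $H=\eta+\Delta$, which settles the case $\nu=1$. If $\nu<1$, every $W_{ia}^+$ is positive and continuous on the compact set $M_i$. These functions thus have a common lower bound $w_*>0$. By (7), $\mathcal Iy\ge w_*(\delta-\nu H)$ on $M_i$ whenever $\delta\ge\nu H$.

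Choose a finite $\Xi$ such that $2\max_a\sup_M|\xi_a|\le\Xi$ with probability at least $1-\epsilon$. On this event, (6) is positive whenever $\delta>\nu H+\Xi/w_*$. Take $C(\epsilon)=\Xi/w_*$. ∎

### B.2 Proof of Theorem 2

Let $\phi(x)=\Theta(\cdot,x)$ be the feature map into the reproducing kernel Hilbert space. Let $\phi_B(x)$ and $\phi_G(x)$ be the averages of $\phi(gx)$ over $B$ and over $G$. Invariance of $\Theta$ gives
$$\langle\phi_B(x),\phi_B(x')\rangle=\Theta^B(x,x'),\qquad\langle\phi_B(x),\phi_G(x')\rangle=\langle\phi_G(x),\phi_G(x')\rangle=\Theta^G(x,x').$$

**Lemma 2.** *The matrix $K^B=(\Theta^B(s_i,s_j))_{ij}$ is positive definite. If $y$ equals $y_j$ on each $D_j$, then*
$$\mathcal Iy=\sum_jz_j\Theta^B(\cdot,s_j),\qquad z=(K^B)^{-1}(y_1,\dots,y_m)^\top.$$

*Proof.* The $D_j$ are disjoint and $\Theta$ is strictly positive definite. Hence the $\phi_B(s_j)$ are linearly independent, and their Gram matrix is $K^B$. The stated function lies in the span of $\phi(D)$, is $B$-invariant, and equals $y_j$ at $s_j$. It is therefore the unique interpolant in that span. ∎

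*The mean.* The identities above give
$$E(x,x'):=\Theta^B(x,x')-\Theta^G(x,x')=\big\langle\phi_B(x)-\phi_G(x),\ \phi_B(x')-\phi_G(x')\big\rangle.$$
So $E$ is positive semidefinite, which gives $\lambda_B\ge\lambda_G$, and $|E|\le e_B$ on $M\times M$. For $x\in M_i$ we have $\Theta^G(x,s_j)=\Theta^G(s_i,s_j)$. Lemma 2 yields
$$|\mathcal Iy(x)-y_i|=\Big|\sum_jz_j\big(E(x,s_j)-E(s_i,s_j)\big)\Big|\le2e_B\|z\|_1\le\frac{2me_B}{\lambda_B}\|y\|_\infty. \tag{8}$$
Consequently $\delta^{sym}\le(2me_B/\lambda_B)(\eta+\Delta)+\Xi$, with $\Xi$ as in Appendix B.1. Comparing with the lower bound of Theorem 1 as $\eta\to\infty$ proves the bound on $\nu$.

*The quadrature error.* Now let the network be smooth. Draw $g$ from Haar measure on $G$. Then draw $b$ uniformly among the elements of $B$ that minimize $\|\psi(g)-\psi(b)\|_{op}$. The law of $(g,b)$ is invariant under left multiplication of both entries by any element of $B$, so $b$ is uniform on $B$. By (2), for $x\in M$,
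$$\|\phi_B(x)-\phi_G(x)\|\le\mathbb E\|\phi(bx)-\phi(gx)\|\le\Lambda\kappa|x|\le\omega.$$
Thus $e_B\le\omega^2$.

*The noise.* Let $\Pi$ be the orthogonal projection onto the span of $\phi(D)$. An increment of $\xi_a$ is a finite linear combination of values of $f_a$, so replacing $\mathcal K$ by $\Theta$ can only increase its variance. Therefore
$$\mathbb E\big(\xi_a(x)-\xi_a(x')\big)^2\le\big\|(1-\Pi)(\phi(x)-\phi(x'))\big\|^2\le\Lambda^2|x-x'|^2. \tag{9}$$
The sets $U_s=\{x\in M:|x-s|\le\kappa\max_i|s_i|\}$, for $s\in D$, cover $M$. Since $\xi_a(s)=0$, the variance of $\xi_a$ on $U_s$ is at most $\omega^2$.

Compare $\xi_a$ with the process $\Lambda Z\cdot(x-s)$, where $Z$ is a standard Gaussian vector in $\mathbb R^d$. Sudakov–Fernique gives $\mathbb E\sup_{U_s}(\pm\xi_a)\le\omega\sqrt d$. Concentration and a union bound over $s$, $a$ and the sign show that
$$\max_a\sup_M|\xi_a|\le\omega\Big(\sqrt d+\sqrt{2\log(2|A||D|/\epsilon)}\Big)$$
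with probability at least $1-\epsilon$. On this event, (3) and (8) make (6) positive, because $y_i\ge\delta$ and $\|y\|_\infty\le H$. ∎

### B.3 Proof of Theorem 3

**(a)** Put $F_{ij}(\theta)=\Theta^B(\psi(\theta)s_i,s_j)$ and $V_{ij}(\theta)=w_j(\psi(\theta)s_i)$. By Lemma 2, $V(\theta)=F(\theta)F(0)^{-1}$. Since $SO(2)$ is abelian, $F_{ii}$ is even, so $F_{ii}'(0)=0$.

If $\nu=0$, then $W^-_{ia}=0$ on $M_i$. Each $J_j^{ia}$ contains $1$ or $-1$, so no $V_{ij}$ changes sign. As $V(0)=\mathbb I$, the matrix $V'(0)$ must be diagonal. The diagonal of the identity $F'(0)=V'(0)F(0)$ then reads $0=V_{ii}'(0)F_{ii}(0)$. Hence $V'(0)=0$, and so $F'(0)=0$.

**(b)** *The network.* Take $n^{-1/2}\sum_{k=1}^nu_{ak}\,\sigma(z_k\cdot x)$ with $\sigma=\cos+\sin$. All parameters $u_{ak}\in\mathbb R$ and $z_k\in\mathbb R^2$ are trained and initialized as independent standard Gaussians. We have
$$\sigma(t)\sigma(t')=\cos(t-t')+\sin(t+t'),\qquad\sigma'(t)\sigma'(t')=\cos(t-t')-\sin(t+t').$$
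Taking expectations gives
$$\mathcal K(x,x')=e^{-|x-x'|^2/2},\qquad\Theta(x,x')=(1+x\cdot x')\,e^{-|x-x'|^2/2}. \tag{10}$$
The NTK dominates the Gaussian kernel $\mathcal K$, so it is strictly positive definite. The parameter derivatives are Lipschitz on bounded sets, and (2) holds there because $\Theta$ is $C^2$.

*The problem.* Let $\psi$ be the usual rotation of the plane, and put $s_1=(1,0)$ and $s_2=2\psi(\pi/8)s_1$. In context $\theta$ the agent starts at $\psi(\theta)s_1$. Action 1 moves it to $\psi(\theta)s_2$, and from there ends the episode with reward $1$. Action 2 always ends the episode with reward $0$. For a discount $\gamma\in(0,1)$, we have $Q^*=(\gamma,0)$ on $M_1$ and $Q^*=(1,0)$ on $M_2$.

Training uses the four angles of $C_4$, and the test angle is uniform on the remaining ones. Take
$$\hat Q=(\gamma,-\delta)\ \text{ on }D_1,\qquad\hat Q=(1,-\eta)\ \text{ on }D_2.$$
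This target is symmetric, with margin $\delta$ and level $\eta$.

*A negative weight.* Expand $(1+t)e^t=\sum_n(n+1)t^n/n!$ and average over $C_4$. With $\alpha=\pi/8-\theta$, this gives
$$F_{12}(\theta)=\tfrac12e^{-5/2}\sum_{n\text{ even}}\frac{(n+1)2^n}{n!}\big(\cos^n\alpha+\sin^n\alpha\big).$$
The terms with $n=0,2$ are constant. Every other term has a strictly negative derivative in $\alpha$ on $(0,\pi/4)$. Hence $F'_{12}(0)>0$. Now
$$V_{12}(\theta)=\frac{F_{12}(\theta)F_{11}(0)-F_{11}(\theta)F_{12}(0)}{\det F(0)},$$
so $V_{12}(0)=0$ and $V_{12}'(0)>0$. There is thus a closed arc $T$ of positive length on which $V_{12}<0$.

At the starting state of a context $\theta\in T$, the predicted advantage of action 1 is
$$(\gamma+\delta)V_{11}(\theta)+(1+\eta)V_{12}(\theta)+(\xi_1-\xi_2)(\psi(\theta)s_1).$$
The noise is almost surely bounded and does not depend on $\eta$. As $\eta\to\infty$, the advantage is therefore negative on all of $T$ with probability tending to one. The optimality gap is then at least $c=\gamma|T|/(2\pi)$. ∎

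### B.4 ReLU kernels on closed curves

We identify a function $u$ on $M$ with the vector of periodic functions $u_i(\theta)=u(\psi(\theta)s_i)$. Convolution is normalized as $(r*u)(\theta)=\frac1{2\pi}\int r(\theta-\theta')u(\theta')\,d\theta'$. In this section, constants depend only on $L$, $\beta$, $\psi$ and the $s_i$. Put $\mathcal K_i(\theta)=\mathcal K(\psi(\theta)s_i,s_i)$.

**Lemma 3.**

*(a) For $i\ne j$, the function $K_{ij}$ is $C^\infty$ on the circle. The functions $K_{ii}$ and $\mathcal K_i$ are even and periodic, and are $C^\infty$ on the closed interval $[0,2\pi]$. Near zero,*
$$K_{ii}(\theta)=K_{ii}(0)-c_i|\theta|+O(\theta^2),\qquad\mathcal K_i(\theta)=\mathcal K_i(0)-\tfrac12\rho_i^2\theta^2+\tau_i|\theta|^3+O(\theta^4).$$

*(b) Every $\hat K(k)$ is Hermitian positive definite.*

*(c) If $\bar s_i\cdot\bar s_j\ge0$, then $\hat K_{ij}(0)>0$.*

*Proof.* (a) For $x\ne x'$, the Gram matrix of $\Sigma^l$ on $\{x,x'\}$ is nonsingular. For $l=0$, this holds because $(x,\beta)$ and $(x',\beta)$ are linearly independent. It passes from $l$ to $l+1$ because the positive parts of a nondegenerate Gaussian pair are linearly independent in $L^2$. So $0<\alpha_l<\pi$, and all the kernels in (5) are $C^\infty$ off the diagonal. Evenness follows from symmetry and invariance of the kernels.

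It remains to examine the pair $(\psi(\theta)s_i,s_i)$ for small $\theta\ge0$. Drop the index $i$, and note that $\rho>0$ because the orbit is not a point. We show by induction that $\Sigma^l$ and $\Theta^l$ are convergent power series in $\theta$, of the form
$$\Sigma^l=v_l-\tfrac12\rho^2\theta^2+\tau^{(l)}\theta^3+O(\theta^4),\qquad\Theta^l=(v_0+\dots+v_l)-c^{(l)}\theta+O(\theta^2).$$
For $l=0$ this holds with $\tau^{(0)}=c^{(0)}=0$, since $v_0-\Sigma^0=\frac12|\psi(\theta)s-s|^2$ is even and analytic. Given the claim for $l$,
$$\alpha_l=2\arcsin\sqrt{\frac{v_l-\Sigma^l}{2v_l}}=\frac{\rho\,\theta}{\sqrt{v_l}}+O(\theta^2)$$
is also a convergent power series for small $\theta\ge0$. By (5),
$$\Sigma^{l+1}=\Sigma^l+\beta^2+\frac{v_l}\pi(\sin\alpha_l-\alpha_l\cos\alpha_l),$$
and $\sin\alpha-\alpha\cos\alpha=\alpha^3/3+O(\alpha^5)$. The claim follows for $l+1$, with
$$\tau^{(l+1)}=\tau^{(l)}+\frac{\rho^3}{3\pi\sqrt{v_l}},\qquad c^{(l+1)}=c^{(l)}+\frac{\rho\,(v_0+\dots+v_l)}{\pi\sqrt{v_l}}.$$
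Evenness and periodicity handle the endpoint $2\pi$.

(b) We have $1-\alpha_l/\pi=\frac12+\frac1\pi\arcsin(\cos\alpha_l)$, and $\arcsin$ has nonnegative Taylor coefficients. By the Schur product theorem and (5), the kernel $\Theta-2^{1-L}\Sigma^1$ is positive semidefinite.

Suppose that a finite signed measure $\mathfrak m$ on $M$ satisfies $\iint\Theta\,d\mathfrak m\,d\mathfrak m=0$. Then the same holds for $\Sigma^1$. So $\int(z\cdot x+t)_+\,d\mathfrak m(x)=0$ for almost all $(z,t)$, and for all $(z,t)$ by continuity. Differentiating twice in $t$, in the sense of distributions, shows that the image of $\mathfrak m$ under every linear functional is zero. Hence the Fourier transform of $\mathfrak m$ vanishes, and $\mathfrak m=0$.

For $0\ne v\in\mathbb C^m$, take the complex measure with density $v_je^{\mathrm ik\theta}/(2\pi)$ on $M_j$. Applying the above to its real and imaginary parts gives $v^*\hat K(k)v>0$.

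(c) Fix the norms of the two inputs. Then $\Sigma^{l+1}$ is a nondecreasing function of $\Sigma^l$, with derivative $1-\alpha_l/\pi$. So $\prod_{l<L}(1-\alpha_l/\pi)=\Phi(\Sigma^0)$ for a nonnegative nondecreasing function $\Phi$. Unrolling (5), and using $\Sigma^l\ge\beta^2$ for $l\ge1$, gives
$$\Theta\ge\beta^2+\Phi(\Sigma^0)\Sigma^0\ge\beta^2+\Phi(0)\Sigma^0.$$
The average of $\Sigma^0(\psi(\theta)s_i,s_j)$ over $\theta$ is $\bar s_i\cdot\bar s_j+\beta^2>0$. ∎

**Lemma 4.** *There are a real diagonal matrix $R$ and a continuous real periodic matrix function $r$ satisfying (4). For every finite $D\subset M$, every interpolant $u=\mathcal Iy$ satisfies*
$$u''=Ru+r*u\qquad\text{on }M\setminus D. \tag{11}$$

*Proof.* Derivatives of $K$ are taken classically on $[0,2\pi]$. If $F$ is $C^2$ on this interval and $F(0)=F(2\pi)$, integration by parts gives
$$\widehat{F''}(k)=\frac{F'(2\pi)-F'(0)}{2\pi}-k^2\hat F(k).$$
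By Lemma 3(a), the even derivatives of $K$ agree at the two endpoints, and the odd derivatives differ by diagonal matrices. Put $\mathbf c=\operatorname{diag}(c_i)$ and $\mathbf e=-\operatorname{diag}(K_{ii}'''(0+))$. Applying the identity to $K$, $K''$ and $K^{(4)}$ gives
$$\widehat{K''}=\frac{\mathbf c}\pi-k^2\hat K,\qquad\widehat{K^{(4)}}=\frac{\mathbf e}\pi-k^2\widehat{K''},\qquad\widehat{K^{(4)}}=O(k^{-2}).$$
It follows that
$$\widehat{K''}(k)=\frac{\mathbf e}{\pi k^2}+O(k^{-4}),\qquad\hat K(k)=\frac{\mathbf c}{\pi k^2}+O(k^{-4}).$$
Set $R=\mathbf e\mathbf c^{-1}$ and $\hat r(k)=\widehat{K''}(k)\hat K(k)^{-1}-R$, which is defined for every $k$ by Lemma 3(b). Then (4) holds, $\hat r(k)=O(k^{-2})$, and $\hat r(-k)=\overline{\hat r(k)}$. These are therefore the Fourier coefficients of a continuous real function $r$.

The continuous functions $K''$ and $RK+r*K$ have the same Fourier coefficients, so they are equal. An interpolant is a finite linear combination of translated columns of $K$, each of which is smooth on $M$ except at its own training state. This proves (11). ∎

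A *cell* is an arc between neighboring training states on one curve. Let $\mathcal Ly$ be the interpolant of $y$ that is affine in the angle on each cell.

**Lemma 5.** *There are $C,h_0>0$ such that, for $h\le h_0$ and every $y$,*
$$\|\mathcal Iy-\mathcal Ly\|_\infty\le Ch^2\|y\|_\infty. \tag{12}$$
*Suppose that $x$ has relative position $t\in[0,1]$ in a cell of length $h$, and that $y\ge0$ at both ends of this cell. Then, uniformly as $h\to0$,*
$$\mathcal Iy(x)=\big(1+O(h^2)\big)\mathcal Ly(x)-\tfrac12h^2t(1-t)\,(r*\mathcal Ly)(x)+o(h^2)\|y\|_\infty. \tag{13}$$

*Proof.* Let $u=\mathcal Iy$. On a cell of length $h'\le h$, the remainder formula for linear interpolation gives
$$u(x)=\mathcal Ly(x)-\tfrac12h'^2\,t(1-t)\,u''(x^*) \tag{14}$$
for some $x^*$ inside the cell. By (11), $|u''|\le C_0\|u\|_\infty$ with $C_0$ independent of $D$. Hence $\|u-\mathcal Ly\|_\infty\le\frac18C_0h^2\|u\|_\infty$. If $C_0h^2\le4$, this implies $\|u\|_\infty\le2\|y\|_\infty$, and (12) follows.

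By (11), (12) and the uniform continuity of $r$, on a cell of $M_i$ we have
$$u''(x^*)=R_{ii}\,\mathcal Ly(x^*)+(r*\mathcal Ly)(x)+o(1)\|y\|_\infty.$$
If the endpoint values are $y_0,y_1\ge0$, then
$$0\le t(1-t)\mathcal Ly(x^*)\le t(1-t)\max(y_0,y_1)\le\mathcal Ly(x).$$
Substituting into (14) proves (13). ∎

**Lemma 6.** *Let $\xi=f-\mathcal If$ be the noise of one output.*

*(a) There are $C,h_0>0$ such that, for $h\le h_0$ and $\epsilon\in(0,1)$, we have $\|\xi\|_\infty\le C\sqrt{h^3\log(1/(h\epsilon))}$ with probability at least $1-\epsilon$.*

*(b) Let $D_j=\psi(C_N)s_j$ for all $j$. Let $X_i$ be the set of midpoints of the first $n=\lfloor N/\log N\rfloor$ cells of $M_i$, counted from angle zero. Then both $\sup_{M_i}|\xi|$ and $-\min_{X_i}\xi$, divided by $\sqrt{\tau_ih^3\log N/2}$, tend to one in probability.*

*Proof.* Put $Z=f-\mathcal Lf$. By (12),
$$\|\xi-Z\|_\infty\le Ch^2\|f\|_\infty. \tag{15}$$
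By Lemma 3(a), $\mathcal K_i$ is $C^2$ on the circle, with a Lipschitz second derivative. So $f$ has a mean-square derivative along $M_i$, and
$$\mathbb E\big(f'(\theta)-f'(\theta')\big)^2=2\big(\mathcal K_i''(\theta-\theta')-\mathcal K_i''(0)\big)\le C_1^2|\theta-\theta'|.$$
By Kolmogorov's criterion for Gaussian processes, the paths of $f$ on $M_i$ are $C^1$.

On a cell of length $h'$, the derivative $Z'$ equals $f'$ minus its average over the cell, so $\mathbb EZ'(\theta)^2\le C_1^2h'$. Also $\sup_{\rm cell}|Z|\le\int_{\rm cell}|Z'|$. Minkowski's inequality gives
$$\mathbb E\sup_{\rm cell}Z^2\le C_1^2h'^3. \tag{16}$$

(a) For $z\ge1$, concentration and (16) yield
$$\mathbb P\Big(\sup_{\rm cell}|Z|>C_1h^{3/2}(1+\sqrt2z)\Big)\le e^{-z^2(h/h')^3}\le\frac{h'}he^{-z^2}.$$
The cell lengths sum to $2\pi m$, so the union of these events has probability at most $2\pi mh^{-1}e^{-z^2}$. Take $z^2=\log(4\pi m/(h\epsilon))$. By concentration, we also have $\|f\|_\infty\le C\sqrt{\log(2/\epsilon)}$ with probability at least $1-\epsilon/2$. With (15) and $h_0\le1/2$, this proves (a).

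(b) At relative position $t$ in a cell, $Z$ is obtained from $f$ by a linear functional that annihilates affine functions. The constant and quadratic terms of $\mathcal K_i$ therefore contribute nothing to its variance. The cubic term gives
$$\operatorname{Var}Z=\tau_ih^3\big(2t(1-t)-2(1-t)t^3-2t(1-t)^3\big)+O(h^4)=4\tau_ih^3t^2(1-t)^2+O(h^4).$$
Put $\sigma^2=\tau_ih^3/4$. Both the largest variance and the variance at a midpoint equal $\sigma^2(1+O(h))$. Concentration, (16) and a union bound over the $N$ cells show that, for every fixed $\zeta>0$,
$$\mathbb P\Big(\sup_{M_i}|Z|>(1+\zeta)\sigma\sqrt{2\log N}\Big)\to0.$$

Now consider two midpoints that are $j$ cells apart, with $1\le j\le N-1$. The covariance of their $Z$-values is one quarter of the fourth central difference of $\mathcal K_i$ at $jh$, with step $h/2$. It involves only arguments in $[(j-1)h,(j+1)h]\subset[0,2\pi]$, so it is $O(h^4)$ by Lemma 3(a).

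The increments of $Z$ between distinct midpoints thus have variance at least $2\sigma^2(1-Ch)$. Sudakov–Fernique comparison with independent Gaussians gives
$$\mathbb E\max_{X_i}(-Z)\ge(1-o(1))\,\sigma\sqrt{2\log n}.$$
By concentration, this maximum differs from its mean by $O(\sigma)$ in probability. Finally, $\log n\sim\log N$, the error (15) is negligible, and $-\min_{X_i}Z\le\sup_{M_i}|Z|$. Since $\sigma\sqrt{2\log N}=\sqrt{\tau_ih^3\log N/2}$, both claims follow. ∎

### B.5 Proof of Theorem 4

Fix $i$ and $a\notin A_{opt}(s_i)$. The gap satisfies $y\ge\delta$ on $D_i$ and $\|y\|_\infty\le H$. Thus $\mathcal Ly\ge\delta$ on $M_i$, and (12) gives $\mathcal Iy\ge\delta-Ch^2H$ there.

Apply Lemma 6(a) to each output, with failure probability $\epsilon/|A|$. With probability at least $1-\epsilon$, the noise in (6) is at most $2C\sqrt{h^3\log(|A|/(h\epsilon))}$ in absolute value, for all states and actions. Enlarging $C$ completes the proof. ∎

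### B.6 Proof of Theorem 5

Put
$$T_i=\sqrt{\tau_ih^3\log N},\qquad\delta_0=\max_i\big(\mu_i^\bullet\eta h^2+T_i\big),$$
and fix $\zeta>0$. We show that $|\delta^\bullet-\delta_0|\le\zeta\Gamma$ for all large $N$. All error terms below are uniform in the target and in $\eta\ge2\Delta$.

Note that $\Delta>0$, that $\Delta h^2=o(\Gamma)$, and that $\delta_0=O(\Gamma)=o(\eta)$. The noise in (6) has the law of $\sqrt2\,\xi$, so Lemma 6(b) applies to it with normalization $T_i$.

*Upper bound.* Take a target of level $\eta$ and margin $\delta=\delta_0+\zeta\Gamma$, and fix $i$ and $a\ne a_i$. By Lemma 1, $\mathcal Ly$ takes values in $(\eta+\Delta)J_j$ on $M_j$. Hence, for $x\in M_i$,
$$(r*\mathcal Ly)(x)\le8\mu_i^{all}(\eta+\Delta).$$
If the target is symmetric, $\mathcal Ly$ equals a constant $y_j$ on each $M_j$. By (4), $\hat r_{ij}(0)=c_iP_{ij}/\pi$ for $j\ne i$. In that case,
$$(r*\mathcal Ly)(x)=\sum_j\hat r_{ij}(0)y_j\le\hat r_{ii}(0)\,\mathcal Ly(x)+8\mu_i^{sym}(\eta+\Delta).$$
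Insert the relevant bound into (13). In the symmetric case, absorb the term containing $\hat r_{ii}(0)$ into the factor $1+O(h^2)$. Since $\mathcal Ly(x)\ge\delta$, $t(1-t)\le1/4$ and $\mu_i^\bullet\ge0$, we get
$$\mathcal Iy(x)\ge\delta-\mu_i^\bullet\eta h^2-o(\Gamma)\ge T_i+\zeta\Gamma-o(\Gamma).$$
By Lemma 6(b), the absolute noise on $M_i$ is below $T_i+\zeta\Gamma/2$ for all $i$ and $a$, with probability tending to one. Distillation then succeeds.

*Lower bound.* Let $\delta=\delta_0-\zeta\Gamma$, which we may assume is positive. Put $H=\eta-\Delta\ge\eta/2$, so that $\delta\le H$ for large $N$. Choose $i$ attaining $\delta_0$, and then $a$ attaining $\mu_i^\bullet$. We define $z:D\to[-1,1]$, with values in $J_j$ on $D_j$, as follows.

- If $\bullet=sym$, let $z=0$ on $D_i$. On $D_j$ with $j\ne i$, let $z$ be a constant that maximizes $P_{ij}z$ over $J_j$.
- If $\bullet=all$, let $z=0$ at the endpoints of the first $n$ cells of $M_i$. At every other training state $\psi(\theta)s_j$, let $z$ maximize $r_{ij}(-\theta)z$ over $J_j$.

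In both cases,
$$(r*\mathcal Lz)(x)=8\mu_i^\bullet+o(1)\qquad\text{uniformly for }x\in X_i. \tag{17}$$
In the first case, (17) holds with no error. In the second, the angles of the points in $X_i$ tend to zero uniformly. Each hat function of the linear interpolant has normalized integral $1/N$, so uniform continuity of $r$ gives
$$(r*\mathcal Lz)(x)=\frac1N\sum_{j=1}^m\sum_{k=0}^{N-1}r_{ij}(-kh)\,z(\psi(kh)s_j)+o(1).$$
Apart from $n+1=o(N)$ bounded terms, this is a Riemann sum for $8\mu_i^{all}$, which proves (17).

By Lemma 1, there is a target in the required class, of level $\eta$ and margin $\delta$, whose gap is $y=\delta\chi_j+(H-\delta)z$ on $D_j$. This gap equals $\delta$ at the endpoints of the first $n$ cells of $M_i$, and $\|y-\eta z\|_\infty=O(\Delta+\delta)$. Applying (13) with $t=1/2$, and then (17), gives
$$\mathcal Iy(x)=\delta-\mu_i^\bullet\eta h^2+o(\Gamma)=T_i-\zeta\Gamma+o(\Gamma)\qquad(x\in X_i).$$
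By Lemma 6(b), with probability tending to one, the noise is below $-T_i+\zeta\Gamma/2$ at some point of $X_i$. At that point (6) is strictly negative, so distillation fails.

*Positivity of the slope.* Let $a_i\ne a_j$ and $\bar s_i\cdot\bar s_j\ge0$, and suppose that every $\mu_k^{sym}$ is zero. For $k\ne l$, the definition of $\mu_k^{sym}$ then gives:

- $P_{kl}\le0$ if $a_k=a_l$;
- $P_{kl}\ge0$ if $a_k\ne a_l$, by taking $a=a_l$;
- $P_{kl}=0$ if $a_k\ne a_l$ and $|A|\ge3$, by taking a third action.

Let $S$ be the diagonal matrix with $S_{kk}=1$ if $a_k=a_i$ and $S_{kk}=-1$ otherwise. By the three properties, the positive definite matrix $SPS$ has nonpositive off-diagonal entries.

Write $SPS=\lambda(\mathbb I-Y)$, where $\lambda$ is its largest eigenvalue. Then $Y$ has nonnegative entries and spectrum in $[0,1)$. Hence
$$S\hat K(0)S=(SPS)^{-1}=\lambda^{-1}\sum_{p\ge0}Y^p$$
has nonnegative entries. Its $(i,j)$ entry is $-\hat K_{ij}(0)$, which contradicts Lemma 3(c).

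So $\max_k\mu_k^{sym}>0$. Since every $\tau_k$ is positive, $\delta^{sym}\asymp\Gamma$. Finally, $\delta^{sym}\le\delta^{all}=O(\Gamma)$. ∎

### B.7 Proof of Proposition 1

Let $M$ be the unit circle and $B=C_N$. There are two actions, which end the episode with rewards $1$ and $0$. Use the network (10), so that $K(\theta)=(1+\cos\theta)e^{\cos\theta-1}$.

Here $m=1$, $\lambda_G=\hat K(0)>0$ and $\kappa\le\pi/N$. For $H=6$ and any fixed $\epsilon$, the right side of (3) tends to zero. This proves the claim about symmetric targets.

For the second claim, let $4\mid N$ and put
$$y(\theta)=\frac72-\frac5{\sqrt2}\cos\Big(\frac{N\theta}4-\frac\pi4\Big).$$
At the training angles, $y$ repeats the values $1,1,6,6$. So $\hat Q=(1,1-y)$ has level $5$, margin $1$ and gap $y$.

Expanding $K$ in powers of $\cos\theta$ gives, for $k\ge0$,
$$\hat K(\pm k)=e^{-1}\sum_{j\ge0}\frac{k+2j+1}{2^{k+2j}\,j!\,(k+j)!}.$$
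Comparing terms shows that $0<\hat K(k+1)\le\hat K(k)/(k+1)$. The interpolant of $e^{\mathrm ik\theta}$ at the $N$ training angles is
$$\frac{\sum_{\ell\in\mathbb Z}\hat K(k+\ell N)\,e^{\mathrm i(k+\ell N)\theta}}{\sum_{\ell\in\mathbb Z}\hat K(k+\ell N)}.$$
Indeed, the numerator equals $N^{-1}\sum_{j=0}^{N-1}e^{\mathrm ikjh}K(\theta-jh)$, and the ratio takes the right values at the training angles.

For $k\in\{0,\pm N/4\}$, all frequencies with $\ell\ne0$ have modulus at least $3N/4$. Their total weight is therefore $o(\hat K(k))$, and so $\|\mathcal Iy-y\|_\infty\to0$. In particular,
$$\mathcal Iy(\pi/N)\to\frac72-\frac5{\sqrt2}<0.$$
By (9), the variance of the noise at this state tends to zero. Distillation thus fails with probability tending to one. ∎
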